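# LIMITS ON THE APPROXIMATION OF AN OPTIMAL SEARCHING PLAN BY PERIODIC AND NESTED PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object lies in one of $R$ boxes with known positive prior probabilities. An inspection of the correct box $i$ misses it with known probability $\alpha_i\in(0,1)$. Chew showed that for two boxes the optimal plan can be approximated by a short periodic prescription. We ask how fast the excess expected number of inspections can decrease, for a fixed problem, when $m$ instructions are allowed, loops may be nested, and repetition counts are unrestricted.

For two boxes the least excess is at most $\exp(-e^{cm})$ for large $m$, and this order cannot be improved in general. For $R\ge3$, almost every $\alpha$, and every prior, it is
$$\exp\big(-m^{(R-1)/(R-2)+o(1)}\big).$$
For algebraic $\alpha_i$, the doubly exponential rate is attainable if and only if the numbers $1/\log\alpha_i$ span a rational vector space of dimension at most two. It is attainable for $(\frac12,\frac13,\frac14)$ and unattainable for $(\frac12,\frac13,\frac16)$. Finally, for $R\ge3$ and almost every $\alpha$, neither ultimately periodic plans nor randomized finite-state controllers improve on the exponential rate obtained by cutting off the optimal plan and then inspecting the boxes in rotation.

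## 1. Summary and Introduction

A repairman who knows the rule for an optimal search may still be unable to write the resulting schedule down briefly. Suppose that a fault lies in one of $R$ boxes, that inspections are independent and of unit cost, and that an inspection of box $i$ overlooks a fault there with probability $\alpha_i$. It is optimal always to inspect the box offering the greatest chance of immediate success. This was shown by Chew [1], and for general costs by Blackwell (see [2]). Matula [2] showed that an ultimately periodic optimal plan exists exactly when all the ratios $\log\alpha_i/\log\alpha_j$ are rational. Lössner and Wegener [3] studied periodicity in the presence of switching costs.

Chew observed that a distant term of the optimal plan is in general awkward to specify, and he proposed a substitute. For two boxes with $\alpha_1>\alpha_2$, and box 1 initially preferred, his plan has the form
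$$1^K(2\,1^M)^\infty. \tag{1.1}$$
It takes on average at most $p_2\alpha_2/(1-\alpha_2)$ extra observations, where $p_2$ is the prior probability of box 2.

The present paper determines how far this idea can be carried. We allow any number of boxes, and any prescription built, as (1.1) is, from concatenation and repetition. The best possible rate is doubly exponential for two boxes but, for almost all larger problems, only exponential in a power of the size of the prescription. We find that power. The lower bounds hold for every positive prior and for all plans of the given size, including those that depart early from the optimal order. We know of no earlier bounds of this kind on expected searching time.

Several ingredients are known. Apart from an initial segment and the treatment of ties, the optimal plan is a hypercubic billiard word. The factors of such words were counted in [4] and [5]; see also [6]. For two boxes these are the Sturmian words, whose continued fraction structure is classical and whose repetitions are studied closely in [7]. Our upper bounds for two boxes could be deduced from that theory. Our general construction follows Kociumaka, Navarro and Prezza [8]. Their bound, applied directly, would lose a logarithmic factor for three or more boxes, and we remove it. The main contribution is the lower bounds.

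Section 2 gives matching upper and lower bounds for nested plans. A statement about almost all $\alpha$ says nothing about rational data, so Section 3 treats algebraic overlook probabilities separately. Section 4 returns to ultimately periodic plans, measured by their number of terms. All the results are asymptotic for a fixed problem, and their constants depend on that problem.

## 2. The Main Problem

Let $R\ge2$, let $p_i>0$ be the prior probabilities, and let $0<\alpha_i<1$. Put
$$\lambda_i=-\log\alpha_i,\qquad b_i=-\log\big(p_i(1-\alpha_i)\big),\qquad \kappa=\Big(\sum_i 1/\lambda_i\Big)^{-1},\qquad d=R-1 .$$
The letters $c,C$ denote positive constants, which may depend on the problem and on fixed parameters and may change from line to line. The distance from $z$ to the nearest integer is $\|z\|$.

A plan $\delta$ is an infinite word in the letters $1,\dots,R$. A *factor* of a word is a string of consecutive letters in it. For $k\ge0$, let $(i,k)$ denote the $(k+1)$st inspection of box $i$. The probability that this inspection is the one that finds the object is
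$$w(i,k)=p_i(1-\alpha_i)\alpha_i^k=e^{-(b_i+k\lambda_i)} .$$
We call $b_i+k\lambda_i$ its *level*. The optimal plan $\delta^*=x_1x_2\cdots$ lists the inspections by increasing level, with ties going to the smaller box number.

Let $N$ be the number of observations needed, and define the *loss*
$$\Delta(\delta)=E[N\mid\delta]-E[N\mid\delta^*].$$
The loss is infinite unless $\delta$ inspects every box infinitely often. If it does, then $E[N\mid\delta]$ is $1$ plus the sum, over all pairs of inspections, of the probability $w$ of the later one. Hence
$$\Delta(\delta)=\sum_{a\text{ before }a'\text{ in }\delta}\big(w(a')-w(a)\big)_+ . \tag{2.1}$$

There are $y/\kappa+O(1)$ inspections of level at most $y$, for $y\ge0$. So the $t$th inspection of $\delta^*$ has level $\kappa t+O(1)$. It follows that every sufficiently long factor of $\delta^*$ contains every box, and that $P[N>T\mid\delta^*]\le Ce^{-\kappa T}$.

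Suppose that $\delta$ agrees with $\delta^*$ for $T$ observations, and afterwards inspects each box at least once in every $n$ observations. After $T$ failures its expected remaining time is at most $n/(1-\max_i\alpha_i)$. Therefore
$$\Delta(\delta)\le Cn\,e^{-\kappa T}. \tag{2.2}$$

A *program of size $m$* is a list of words $W_1,\dots,W_m$, each of which is

(i) a single box;

(ii) a concatenation $W_aW_b$ of earlier words; or

(iii) a power $W_a^g$ of an earlier word, where $g\ge2$ is any integer.

A *nested plan of size $m$* is a plan $W_aW_b^\infty$ formed from such a program. The plan (1.1) has size at most 5. Given the lengths of the words, any specified term of a nested plan can be found with $O(m)$ arithmetic operations on integers. Let $\Lambda_m$ be the infimum of the loss over nested plans of size at most $m$.

Deleting some of the boxes from a nested plan of finite loss does not increase its size, and it only removes terms from (2.1). Thus a lower bound for the problem on a subset of the boxes, with the prior renormalized, holds up to a constant factor for the whole problem. We call this the *deletion principle*.

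The *rank* $r$ of the problem is the dimension over $\mathbb Q$ of the span of $1/\lambda_1,\dots,1/\lambda_R$. The case $r=1$ is Matula's, and there $\Lambda_m=0$ for large $m$.

Put $\theta_j=\lambda_1/\lambda_j$ for $2\le j\le R$. For $\varepsilon\ge0$, we say that *condition* $D(\varepsilon)$ holds if, for some $c>0$ and all integers $q\ge1$,
$$\min_j\|q\theta_j\|\ge c\,q^{-1-\varepsilon},\qquad \max_j\|q\theta_j\|\ge c\,q^{-(1+\varepsilon)/d}. \tag{2.3}$$
With this condition we associate the exponent
$$\nu=(1+\varepsilon)^2/d .$$

**Theorem 1:** *For every positive prior and all sufficiently large $m$, the following hold.*

*(a) If $r=2$, then $\Lambda_m\le\exp(-e^{cm})$. If $r\ge3$, then $\Lambda_m\le\exp(-c\,m^{(r-1)/(r-2)})$.*

*(b) If $R\ge3$ and $D(\varepsilon)$ holds with $\nu<1$, then $\Lambda_m\ge\exp(-C\,m^{1/(1-\nu)})$.*

*(c) If $R=2$ and $D(0)$ holds, then $\Lambda_m\ge\exp(-e^{Cm})$.*

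*In particular, let $R\ge3$. For almost every $\alpha\in(0,1)^R$ and every positive prior,*
$$\Lambda_m=\exp\big(-m^{(R-1)/(R-2)+o(1)}\big).$$
*For a dense set of $\alpha$ and every positive prior, $-\log\Lambda_m$ lies between two positive constant multiples of $m^{(R-1)/(R-2)}$ for all large $m$.*

The proof is divided into six lemmas. The first shows that the last two assertions follow from (a) and (b). Its proof uses the familiar simplex argument of Davenport and Schmidt.

**Lemma 1:** *Almost every $\alpha$ satisfies $D(\varepsilon)$ for all $\varepsilon>0$. A dense set of $\alpha$ satisfies $D(0)$.*

**Proof:** We may use $\lambda_1$ and $\theta=(\theta_2,\dots,\theta_R)$ as coordinates. In a bounded region, the set of $\theta$ violating (2.3) with $c=1$ at a given $q$ has measure $O(q^{-1-\varepsilon})$. The Borel–Cantelli lemma gives the first assertion.

For the second, start with any closed cube $B_0\subset(0,\infty)^d$. We choose nested cubes $B_h$ of side $\rho_h=\rho_0M^{-h}$, where $M$ is a large integer. Let $3B_h$ be the concentric cube of three times the side.

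For a small constant $c_1$, the rational points $a/q\in3B_h$ with $q^{1+1/d}\le c_1/\rho_h$ lie in one hyperplane. Otherwise $d+1$ of them would span a simplex of volume at least $(\rho_h/c_1)^d/d!$, which exceeds the volume of $3B_h$. Likewise, each coordinate projection of $3B_h$ contains at most one fraction with $q^2\le c_1/\rho_h$. These fractions determine at most $d$ further hyperplanes.

Of the $M^d$ subcubes of $B_h$, only $O(M^{d-1})$ are within $\rho_{h+1}$ of one of these hyperplanes in the maximum norm. Choose $B_{h+1}$ among the others, and let $\theta$ be the limit point.

Given $a/q$, take the first $h$ with $q^{1+1/d}\le c_1/\rho_h$. Then $|\theta-a/q|_\infty\ge\rho_{h+1}\ge cq^{-1-1/d}$. In the same way, each coordinate of $\theta$ is at least $cq^{-2}$ from every fraction with denominator $q$. This is $D(0)$. ∎

The next lemma is of a known type [4–6]. We prove it in a form that covers ties and every rank.

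**Lemma 2:** *The plan $\delta^*$ has at most $C\ell^{\,r-1}$ different factors of length $\ell\ge1$.*

**Proof:** Only finitely many inspections have level below $\max_j b_j$. So consider a factor beginning with an inspection of box $i$ at a level $y\ge\max_j b_j$.

The levels of box $j$ that are at least $y$ are $y+(u_j+k)\lambda_j$ for $k\ge0$, where $u_j$ is the fractional part of $(b_j-y)/\lambda_j$. In particular $u_i=0$. The factor is determined by $i$ and the signs ($+$, $-$ or $0$) of
$$(u_j+k)\lambda_j-(u_{j'}+k')\lambda_{j'},\qquad j\ne j',\quad 0\le k,k'\le\ell .$$
Only $O(\ell)$ of these affine functions of $u$ vanish anywhere on $[0,1]^R$.

Choose $R-r$ independent integer vectors $v$ with $\sum_j v_j/\lambda_j=0$. For each of them, $v\cdot u$ is bounded and is congruent to $\sum_j v_jb_j/\lambda_j$ modulo 1. It therefore takes finitely many values. The equation $u_i=0$ is independent of these constraints, since $1/\lambda_i\ne0$. Thus $u$ lies in a fixed finite union of affine spaces of dimension $r-1$. On each such space, $O(\ell)$ affine functions have $O(\ell^{\,r-1})$ sign patterns. ∎

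The construction in the next proof is the restricted recompression used in [8], which derives from work of Jeż [9]. The case $D=1$ follows from the bound in [8]. For $D\ge2$, we count the words needed at each scale separately.

**Lemma 3:** *Let $D\ge1$ be an integer, and suppose an infinite word has $O(\ell^D)$ factors of length $\ell$. Its prefix of length $T\ge2$ belongs to a program of size $O(\log T)$ if $D=1$, and of size $O(T^{1-1/D})$ if $D\ge2$.*

**Proof:** Divide the prefix into named blocks. Initially each letter is a block and is its own name. In round $h=0,1,\dots$, call a block *short* if its length is at most $s_h=(8/7)^h$, and perform two steps.

(i) Merge every maximal run of two or more short blocks having the same name.

(ii) Give each possible name a fresh, independent, fair label "left" or "right". Merge each adjacent pair of short blocks labelled left and right, in that order.

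The name of a new block records the round, the step, and the sequence of names merged. After step (i), adjacent short blocks have different names. The words represented by the names form a program, so it suffices to count names.

*Number of blocks.* Fix an interval of length $u$. Let $Y_h$ be the number of blocks contained in it at the start of round $h$, and let $Y'\le Y_h$ be the number after step (i). At most $u/s_h$ of these $Y'$ blocks are long. Hence at least $Y'-1-2u/s_h$ adjacent pairs consist of short blocks, and each such pair merges with probability $1/4$. This gives
$$EY_{h+1}\le\tfrac34EY_h+\tfrac14+\frac{u}{2s_h},$$
and by induction
$$EY_h\le1+4u/s_h. \tag{2.4}$$

Applied to the whole prefix, (2.4) shows that almost surely one block eventually remains. Every name other than the last is merged into a larger block in some round. Let $Z_h$ be the number of different names so merged in round $h$. For the whole prefix we have $Z_h\le2Y_h$, and $Z_h=0$ if $Y_h=1$. Therefore
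$$EZ_h\le4E(Y_h-1)\le16T/s_h. \tag{2.5}$$

*Locality.* Fix the labels, and pad the prefix with blanks on both sides. Whether a step of round $h$ erases a boundary is determined by the letters, and the boundaries at earlier steps, within distance $s_h$ of it. Indeed, these data determine whether the adjacent blocks are short and, if so, their names.

By induction, whether a point is a boundary before either step of round $h$ is determined by the letters within distance $1+2\sum_{g<h}s_g+s_h\le15s_h$. Put $u=\lceil16s_h\rceil$, and call the $2u$ letters centered at a point its *context*. Before either step, the context determines whether a short block starts at that point, and also its name.

Call a point of $\{0,\dots,T\}$ *primary* if it is the leftmost with its context. Every name counted by $Z_h$ has an occurrence starting at a primary point. Hence $Z_h$ is at most twice the number of primary points that are boundaries at the start of the round.

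Let $t\in[2u,T-2u]$ be primary. The $u$ factors of length $3u$ starting at the points $t-u-j$, for $0\le j<u$, all contain its context. Each is therefore the leftmost occurrence of that factor. Primary points at least $u$ apart give different starting points, and hence different factors. So a set of such points with mutual distances at least $u$ has $O(u^D/u)$ members.

Taking a maximal such set and adding the two end intervals, we cover all primary points by $O(u^{D-1})$ intervals of length at most $2u$. These intervals do not depend on the labels. By (2.4), each contains $O(1)$ boundaries in expectation. Thus
$$EZ_h\le Cs_h^{D-1}. \tag{2.6}$$

Use (2.6) when $s_h\le T^{1/D}$ and (2.5) otherwise. Summing over $h$ gives the stated bound on the expected size, and some choice of labels achieves it. ∎

Part (a) of Theorem 1 now follows. Apply Lemma 3 with $D=r-1$, and use the plan $x_1\cdots x_T(12\cdots R)^\infty$. Size $m$ permits $T=\lfloor e^{cm}\rfloor$ when $r=2$, and $T=\lfloor c\,m^{(r-1)/(r-2)}\rfloor$ when $r\ge3$. By (2.2), the loss is at most $Ce^{-\kappa T}$.

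For the lower bounds, it is not enough to show that prefixes of $\delta^*$ are hard to describe. Two inspections can have equal or extremely close levels, and a plan may exchange them at little or no cost. We show that only boundedly many of the exchanges involving box 1 can be so cheap.

Assume that, for some $A\ge1$ and $c_0>0$,
$$\|q\theta_j\|\ge c_0q^{-A}\qquad(q\ge1,\ 2\le j\le R). \tag{2.7}$$
Under $D(\varepsilon)$ we take $A=1+\varepsilon$. Put
$$\phi_j(k)=k\theta_j+(b_1-b_j)/\lambda_j .$$
When $\phi_j(k)>0$, the plan $\delta^*$ makes exactly $\lceil\phi_j(k)\rceil$ inspections of box $j$ before $(1,k)$.

Fix an integer $K\ge1$. Call an index $k\in\{0,\dots,K\}$ *regular* if, for every $j\ge2$,
$$\phi_j(k)>0\quad\text{and}\quad\|\phi_j(k)\|\ge\tfrac12c_0K^{-A}.$$
Call a plan *$K$-faithful* if it inspects every box infinitely often and makes exactly $\lceil\phi_j(k)\rceil$ inspections of box $j$ before $(1,k)$, for all regular $k$ and all $j\ge2$.

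**Lemma 4:** *Under (2.7), at most $J$ indices in $\{0,\dots,K\}$ are irregular, where $J$ is a positive integer independent of $K$. Every plan that is not $K$-faithful has*
$$\Delta(\delta)\ge cK^{-A}e^{-\lambda_1K}. \tag{2.8}$$

**Proof:** Only boundedly many $k\ge0$ have some $\phi_j(k)\le0$. If two indices violated the second requirement for the same $j$, their difference $q\le K$ would satisfy $\|q\theta_j\|<c_0K^{-A}$, contrary to (2.7). This proves the first assertion.

An unfaithful plan of finite loss puts some $(j,k')$ on the wrong side of $(1,k)$, with $k$ regular. The two levels differ by
$$\lambda_j|k'-\phi_j(k)|\ge\tfrac12\lambda_jc_0K^{-A}.$$
The two probabilities therefore differ by at least $cK^{-A}w(1,k)$. Since $k\le K$, (2.1) gives (2.8). ∎

For $L\ge1$, define the *pattern* at $k$ to be the array
$$P(k,L)=\big(\lceil\phi_j(k+s)\rceil-\lceil\phi_j(k)\rceil\big)_{2\le j\le R,\ 1\le s\le L}.$$
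Call $k$ *clean* if $k,k+1,\dots,k+L$ are all regular. At most $J(L+1)$ indices in $[0,K-L]$ are not clean. For a faithful plan and a clean $k$, the pattern can be read from the plan: its entries count the inspections of box $j$ between $(1,k)$ and $(1,k+s)$.

**Lemma 5:** *Assume (2.7). For each $j$, the points $-s\theta_j$, $0\le s\le L$, divide $\mathbb R/\mathbb Z$ into $L+1$ arcs, taken open on the left and closed on the right.*

*(a) $P(k,L)=P(k',L)$ if and only if $\phi_j(k)$ and $\phi_j(k')$ lie in the same arc for every $j$.*

*(b) Each arc has length between $c_0L^{-A}$ and $CL^{-1/A}$.*

*(c) Under $D(\varepsilon)$ there is a constant $C_1$ such that, for $Q\ge1$ and $L(Q)=\lceil C_1Q^\nu\rceil$,*
$$P(k,L(Q))\ne P(k',L(Q))\quad\text{whenever }0<|k-k'|\le Q .$$

**Proof:** The function $\lceil\phi+s\theta_j\rceil-\lceil\phi\rceil$ has period 1 in $\phi$. For $s\ge1$ it is nondecreasing on $(0,1]$, with a single jump immediately after $-s\theta_j$ modulo 1. This proves (a).

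The lower bound in (b) is (2.7). For the upper bound, Dirichlet's theorem gives coprime $a,q$ with $1\le q\le L$ and $|q\theta_j-a|\le1/L$. By (2.7), $q\ge(c_0L)^{1/A}$. The points $-s\theta_j$ with $0\le s<q$ are within $1/q$ of the equally spaced points $-sa/q$. Hence every arc has length at most $3/q$.

For (c), suppose two patterns of length $L$ agree at distance $q$, where $0<q\le Q$. By (a), (b) and (2.3),
$$cQ^{-(1+\varepsilon)/d}\le\max_j\|q\theta_j\|\le CL^{-1/(1+\varepsilon)}.$$
Thus $L\le CQ^\nu$, and we take $C_1$ larger than this last constant. ∎

The next proof begins with the standard count of factors in a grammar; see [10].

**Lemma 6:** *If some nested plan of size at most $m$ is $K$-faithful, then the clean indices have at most $CmL$ different patterns $P(k,L)$.*

**Proof:** Let $\ell\ge2$. All factors of length $\ell$ of $W_aW_b^\infty$ occur in $W_aW_b^g$ for some $g$, and this word belongs to a program of size at most $m+2$.

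Assign each factor to the first word of the program in which it occurs. If that word is a concatenation, the factor crosses the join. If it is a power, the occurrence can be shifted to start in the first copy, and it must then cross the end of that copy. So fewer than $\ell$ factors are assigned to each word, and there are at most $(m+2)\ell$ in all.

If $k$ is clean, then $(1,k+L)$ comes at most $L+\sum_j(L\theta_j+1)$ places after $(1,k)$. Thus $P(k,L)$ is determined by the factor of length $\lceil CL\rceil$ starting at $(1,k)$. ∎

**Proof of Theorem 1(b):** Take $L=L(K)$. Since $\nu<1$, at least $K/2$ indices are clean when $K$ is large. By Lemma 5(c), their patterns are all different. If a nested plan of size at most $m$ is $K$-faithful, Lemma 6 gives $K/2\le CmK^\nu$.

This inequality fails for $K=\lceil C_2m^{1/(1-\nu)}\rceil$ when $C_2$ is large. For that $K$, every nested plan of size at most $m$ satisfies (2.8). ∎

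**Proof of Theorem 1(c):** Here $\nu=1$. Suppose that a nested plan of size at most $m$ is $K$-faithful, and let $S$ be its prefix ending with $(1,K)$.

We claim that there is a constant $C_3\ge2$ with the following property. If a word $W$ contains $a$ ones, then any prefix of $W^\infty$ that occurs in $S$ contains at most $C_3a$ ones.

This is clear for $a=0$. Otherwise take $L=L(a)\le Ca$, and suppose the occurrence contains the inspections $(1,k_1),\dots,(1,k_2)$. For $k_1\le k\le k_2-a-L$, the factor from $(1,k)$ to $(1,k+L)$ equals the factor from $(1,k+a)$ to $(1,k+a+L)$. By Lemma 5(c), $k$ and $k+a$ cannot both be clean. Hence
$$k_2-k_1+1\le a+L+2J(L+1),$$
which proves the claim.

Let $f(W)$ be the largest number of ones in a prefix of $W$ that occurs in $S$. Then $f\le1$ on single boxes, and $f(WW')\le f(W)+f(W')$. Also $f(W^g)\le C_3f(W)$. Indeed, if $W$ does not occur in $S$, then $f(W^g)=f(W)$; and if it does, the claim applies with $a=f(W)$.

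Now $S$ is a prefix of a word in a program of size at most $m+2$, so $K+1\le C_3^{m+2}$. Thus no such plan is faithful for $K=\lceil C_3^{m+2}\rceil$, and (2.8) completes the proof. ∎

Part (a) is consequently sharp for every $R$ and every rank $2\le r\le R$. Take a problem with $r$ boxes satisfying $D(0)$. Its rank is $r$, since otherwise the upper and lower bounds would conflict. Add boxes with overlook probability $\alpha_1$, and apply the deletion principle.

## 3. A Special Case

Suppose now that the $\alpha_i$ are algebraic, as they are when given by fractions or decimals. We cannot verify the hypothesis of Theorem 1(b) for such data. We can nevertheless show that the rank decides whether the doubly exponential rate is attainable. Recall that some of the $\alpha_i$ are *multiplicatively independent* if their logarithms are linearly independent over $\mathbb Q$.

**Theorem 2:** *Let the $\alpha_i\in(0,1)$ be algebraic, and let the prior be positive.*

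*(a) If $r\ge3$, there is a constant $C$ such that*
$$\Lambda_m\ge\exp(-m^C) \tag{3.1}$$
*for infinitely many $m$. Hence $\Lambda_m\le\exp(-e^{cm})$ holds for some $c>0$ and all large $m$ if and only if $r\le2$.*

*(b) If four of the $\alpha_i$ are pairwise multiplicatively independent, then $r\ge3$.*

*(c) If three of the $\alpha_i$ are pairwise multiplicatively independent but are dependent as a triple, then (3.1) holds for all sufficiently large $m$.*

We use four classical results.

* **Gelfond–Schneider** [11]. Each ratio $\lambda_i/\lambda_j$ is rational or transcendental.
* **Baker** [11, Theorem 3.1]. Let $\beta,\beta'$ be algebraic numbers of degree at most 2 and height at most $Q$, where $Q\ge2$. Then $\beta\lambda_i+\beta'\lambda_j$ is zero or has absolute value at least $Q^{-C}$. The height is the largest absolute coefficient of the minimal polynomial over $\mathbb Z$.
* **Six exponentials** [12, Chapter II]. If $y_1,y_2$ are linearly independent over $\mathbb Q$, and so are $z_1,z_2,z_3$, then some $e^{y_iz_j}$ is transcendental.
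* **Erdős–Turán–Koksma** [13, Chapter 2], in a weakened form. For points $z_1,\dots,z_M\in(\mathbb R/\mathbb Z)^2$ and any integer $H\ge1$, the proportion lying in a product of two arcs differs from its area by at most an absolute constant times
$$\frac1H+\sum_{h\in\mathbb Z^2,\ 0<|h|_\infty\le H}\Big|\frac1M\sum_{k=1}^Me^{2\pi i\,h\cdot z_k}\Big|. \tag{3.2}$$

For a problem with three boxes, put
$$\psi(H)=\min\big\{\|h_2\theta_2+h_3\theta_3\|:\ h_2,h_3\in\mathbb Z,\ 0<\max(|h_2|,|h_3|)\le H\big\}.$$
The first of two lemmas converts a bound on $\psi$ at a single scale into a bound on the loss.

**Lemma 7:** *Let $R=3$, assume (2.7), and fix $B\ge1$. If $H$ is sufficiently large and $\psi(H)\ge H^{-B}$, then every nested plan of size at most $cH^{1/(2A)}$ has loss at least $\exp(-CH^{B+3})$.*

**Proof:** Let $M=\lceil H^{B+3}\rceil$, and consider the points $(\phi_2(k),\phi_3(k))$ for any $M$ consecutive values of $k$. Each inner sum in (3.2) is geometric and has modulus at most $H^B$. Hence (3.2) is $O(1/H)$.

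Take $L=\lfloor c_2H^{1/(2A)}\rfloor$. Each of the $(L+1)^2$ products of arcs from Lemma 5 has area at least $c_0^2c_2^{-2A}/H$. If $c_2$ is small enough, each therefore contains one of the points. So any $M$ consecutive indices exhibit $(L+1)^2$ different patterns.

Put $K=(J+1)(M+L)$. By Lemma 4, some $M+L$ consecutive indices are regular, so some $M$ consecutive indices are clean. By Lemma 6, a $K$-faithful nested plan of size $m$ must have $(L+1)^2\le CmL$. All smaller plans satisfy (2.8), and $K=O(H^{B+3})$. ∎

The second lemma supplies infinitely many suitable scales, without any quantitative assumption on the independence of $1,\theta_2,\theta_3$. It uses the standard device of comparing consecutive best approximations.

**Lemma 8:** *Let $R=r=3$ and assume (2.7). Then $\psi(H)\ge H^{-2A-2}$ for infinitely many $H$.*

**Proof:** The coordinates of $\Theta=(1,\theta_2,\theta_3)$ are linearly independent over $\mathbb Q$, so $\psi(H)>0$. By Dirichlet's theorem, $\psi(H)\to0$. Hence $\psi(H+1)<\psi(H)$ for infinitely many $H$.

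For such an $H$, choose integer vectors $h,h'\in\mathbb Z^3$ attaining the two minima, so that
$$|\Theta\cdot h|=\psi(H),\qquad|\Theta\cdot h'|=\psi(H+1).$$
Both have norm $O(H)$, and $\max(|h_2'|,|h_3'|)=H+1$. They are not proportional: $h'=th$ would force $|t|>1$, and hence $\psi(H+1)>\psi(H)$.

The vector product $v=h\times h'$ is thus a nonzero integer vector of norm $O(H^2)$. The identity $\Theta\times v=(\Theta\cdot h')h-(\Theta\cdot h)h'$ gives
$$|v_j-\theta_jv_1|\le CH\psi(H)\qquad(j=2,3).$$
If $v_1=0$, one of the left sides is at least 1. Otherwise, by (2.7), both are at least $cH^{-2A}$. In either case $\psi(H)\ge cH^{-2A-1}$, which suffices for large $H$. ∎

**Proof of Theorem 2:** (a) Choose three boxes whose numbers $1/\lambda_i$ are linearly independent over $\mathbb Q$, and delete the others. Then $\theta_2$ and $\theta_3$ are irrational, and Baker's theorem gives (2.7). Lemmas 7 and 8, with $m=\lfloor cH^{1/(2A)}\rfloor$, give (3.1) for infinitely many $m$. The equivalence follows from Theorem 1(a) and Matula's theorem.

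(b) Number the four boxes $1,\dots,4$, and suppose $r\le2$. The number $t=\lambda_1/\lambda_2$ is transcendental. We can write $\lambda_1/\lambda_i=Q_i(t)$, where $Q_1,\dots,Q_4$ are pairwise nonproportional rational polynomials of degree at most 1.

The four products $\prod_{j\ne i}Q_j$ are linearly independent, as one sees by homogenizing and evaluating at the zero of each $Q_i$. They therefore span the rational polynomials of degree at most 3.

Put $z=\lambda_1/\prod_jQ_j(t)$, so that $\lambda_i=z\prod_{j\ne i}Q_j(t)$. Then $z,zt,zt^2,zt^3$ are all rational combinations of the $\lambda_i$, and their exponentials are algebraic. This contradicts the six exponentials theorem, applied to $(1,t)$ and $(z,zt,zt^2)$.

(c) Keep only the three boxes in question. Then $\lambda_3=u\lambda_1+v\lambda_2$ with $u,v$ nonzero rationals, and $\tau=\lambda_2/\lambda_1$ is transcendental. For an integer vector $h$ attaining $\psi(H)$,
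$$h_1+h_2\theta_2+h_3\theta_3=\frac{F(\tau)}{\tau(u+v\tau)},\qquad F(X)=(h_1X+h_2)(u+vX)+h_3X .$$
The polynomial $F$ is nonzero, because $F(0)=h_2u$ and $F(-u/v)=-h_3u/v$.

A fixed multiple of $F$ has integer coefficients of size $O(H)$. So its leading coefficient is bounded away from zero, and each root $\xi$ has degree at most 2 and height $O(H)$. Baker's theorem, applied to $\lambda_2-\xi\lambda_1\ne0$, gives $|\tau-\xi|\ge H^{-C}$ for large $H$. Factoring $F$, we obtain $\psi(H)\ge H^{-B}$ for some $B$ and all large $H$.

Condition (2.7) holds as in (a). Lemma 7, with $H=\lceil Cm^{2A}\rceil$, now gives (3.1) for every large $m$. ∎

The independence of the $1/\lambda_i$ in case (c) is known [14, Lemma 2.11]. Burrell and Yu [15, Theorem 1.11] used the six exponentials theorem to prove a statement like (b) for five primes.

For example, $(\frac12,\frac13,\frac14)$ has rank 2, so its loss decreases doubly exponentially. For $(\frac12,\frac13,\frac16)$, the bound (3.1) holds for all large $m$. For $(\frac12,\frac13,\frac15,\frac17)$, it holds for infinitely many $m$.

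One case remains in which we do not determine whether $r\le2$. Group the $\alpha_i$ into classes under pairwise multiplicative dependence. One or two classes give $r\le2$, and four or more give $r\ge3$. Three classes are covered by (c) unless their representatives are multiplicatively independent, as in $(\frac12,\frac13,\frac15)$. In that case, the argument for (b) gives $r=3$ if one assumes the four exponentials conjecture.

## 4. Periodic Approximation

We now measure an ultimately periodic plan $UV^\infty$ by its number of terms, $|U|+|V|$. Let $\Pi_n$ be the least loss when this number is at most $n$. Following $\delta^*$ for $n-R$ observations and then inspecting the boxes in rotation gives, by (2.2),
$$\Pi_n\le Ce^{-\kappa n}\qquad(n\ge R). \tag{4.1}$$
The question is how much can be gained by choosing the period to imitate $\delta^*$, as is done in (1.1).

Our lower bound also allows randomization. An *$n$-state controller* starts in a random one of $n$ states. At each step it draws the box to be inspected and its next state from a joint distribution depending only on its present state. Every plan $UV^\infty$ with at most $n$ terms is produced by such a controller.

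**Theorem 3:** *Let the prior be positive.*

*(a) Under $D(\varepsilon)$, every $n$-state controller has expected loss at least $\exp(-\kappa n-Cn^\nu)$.*

*(b) If $r\ge2$, then for every $\eta>0$ there is $c>0$ such that*
$$\Pi_n\le\exp\big(-\kappa n-c\,n^{1/(r-1)}\big)$$
*for all $n$ outside a set of upper density at most $\eta$.*

**Proof:** (a) Put $L=L(n)$ and $K=\lceil\kappa n/\lambda_1\rceil+C_4L$, where $C_4$ is a large integer. We show that the controller produces a plan that is not $K$-faithful with probability at least $1/(2n)$. The assertion then follows from (2.8).

Suppose that this probability is smaller. At each of the times $0,\dots,n$, some state has probability at least $1/n$. Hence one state $\sigma$ has this property at two times $s<t\le n$.

Given state $\sigma$ at either time, the plan is faithful with probability greater than $1/2$. The law of the continuation from $\sigma$ is the same at both times. Under this law, the continuations that complete some word of length $s$ to a faithful plan have probability greater than $1/2$, and the same is true for length $t$. Thus there are two faithful plans $\delta,\delta'$ with a common tail:
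$$\delta_{s+i}=\delta'_{t+i}\qquad(i\ge1). \tag{4.2}$$

Let the first inspection of box 1 in this tail be $(1,k)$ in $\delta$ and $(1,k')$ in $\delta'$. Clearly $0\le k,k'\le n$. In any faithful plan, an inspection $(1,h)$ with $h$ regular occupies position
$$h+1+\sum_{j\ge2}\lceil\phi_j(h)\rceil=h\lambda_1/\kappa+O(1). \tag{4.3}$$
Since at most $J$ indices are irregular, it follows that $k,k'\le\kappa n/\lambda_1+C$, with $C$ independent of $C_4$.

For $C_4$ large, therefore, both $k+i$ and $k'+i$ lie in $[0,K-L]$ whenever $0\le i\le2J(L+1)$. For at least one such $i$, both are clean. By (4.2) their patterns agree, so Lemma 5(c) gives $k=k'$.

Then (4.3) puts $(1,k+i)$ at the same position in both plans. But (4.2) makes the two positions differ by $t-s>0$. This is a contradiction.

(b) Let $M$ be large, and put $\ell=\lfloor c_3M^{1/(r-1)}\rfloor$. By Lemma 2, we may choose $c_3$ so that $\delta^*$ has at most $\eta M$ factors of length $\ell$. Each factor has only one first occurrence. So for all but $\eta M$ values of $n\le M$, there is an $s$ with $0\le s<n$ and
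$$x_{s+1}\cdots x_{s+\ell}=x_{n+1}\cdots x_{n+\ell}.$$

The plan $x_1\cdots x_s(x_{s+1}\cdots x_n)^\infty$ has $n$ terms and agrees with $\delta^*$ for $n+\ell$ observations. Its period contains every box, because $x_{n+1}\cdots x_{n+\ell}$ does when $M$ is large. By (2.2), its loss is at most
$$CMe^{-\kappa(n+\ell)}\le\exp\big(-\kappa n-c\,n^{1/(r-1)}\big),$$
with $c$ independent of $M$. Letting $M\to\infty$ proves (b). ∎

Combining Theorem 3 with Lemma 1 gives the size of the gain. For almost every $\alpha$, every positive prior, and every $\varepsilon>0$,
$$n^{1/(R-1)-\varepsilon}\ \le\ -\log\Pi_n-\kappa n\ \le\ n^{1/(R-1)+\varepsilon}.$$
The right inequality holds for all large $n$, and the left for a set of $n$ of density one.

With two boxes of rank 2, Theorem 3(b) shows that a well-chosen period improves the exponential rate in (4.1) for most $n$. With three or more boxes and almost every $\alpha$, we have $-n^{-1}\log\Pi_n\to\kappa$. For those problems, no choice of period and no randomized controller improves the exponential rate of the plan that simply ends in rotation.
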